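# The Optimal Computation–Communication Trade-off for Deterministic Gossip Methods in Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how local computation and communication can be exchanged when a network minimizes a sum of strongly convex functions with Lipschitz gradients. We consider deterministic gossip methods: all agents form the same linear combinations, and they communicate only through products with a Laplacian matrix known to have condition number at most $\chi$. For objectives with condition number $\kappa\ge4$ and any integer $T\ge1$, the best worst-case linear rate per gradient evaluation, with an average of $T$ products per evaluation, is exactly $\max\{1-\kappa^{-1/2},\rho_T\}$, where
$$\frac{1-\rho_T}{1+\rho_T}=\frac{1}{\sqrt\kappa}\tanh\Big(T\operatorname{artanh}\frac1{\sqrt\chi}\Big).$$
The rate is $\rho_T$ if the objectives are quadratic or if exact local minimization is available. A new primal-dual algorithm attains these rates, and the lower bound covers every adaptive ordering of the two operations. For general linear equality constraints it covers all deterministic methods that use these operations. It follows that, for $\kappa,\chi\ge4$, extra local steps cannot improve the optimal rate per communication round, and no such method has the optimal rate in both resources. For fixed $\kappa$ and fixed operation costs, the best $T$ grows like $\chi^{1/3}$.

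## I. Introduction

We consider $n$ agents, joined by a connected undirected graph, that together solve
$$\min_{\tilde x\in\mathbb R^d}\ \sum_{i=1}^n f_i(\tilde x).$$
The function $f_i$ is known only to agent $i$. It is $m$-strongly convex and has an $L$-Lipschitz gradient. After giving each agent a copy $x_i$ of the variable, we obtain the *consensus* problem
$$\min_x f(x)\quad\text{s.t.}\quad Wx=0, \tag{1}$$
where $f(x)=\sum_i f_i(x_i)$ and $W=\mathcal L\otimes I$ for a weighted graph Laplacian $\mathcal L$. An evaluation of $\nabla f$ is a local computation, and a product with $W$ is a round of communication, or gossip. Any constraint $Ax=0$ has the same form, with $W=A'A$. We write $\kappa=L/m$ and let $\chi$ bound the ratio of the extreme nonzero eigenvalues of $W$.

The relative cost of the two operations depends on the application. Mansoori and Wei [1] therefore proposed the FlexPD framework, whose iterations contain $T$ gradient evaluations, $T$ communications, or both. They proved linear convergence, but did not determine the best $T$. Behind their framework is a question about the problem itself: *what is the smallest error that can be guaranteed with $N$ computations and $M$ communications?* This paper studies that question at the level of exact linear rates.

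### A. Related Work

EXTRA [2] and DIGing [3] converge linearly with a fixed amount of computation and communication per iteration. NEAR-DGD [4] and FlexPD [1] make the ratio adjustable. Additional local steps provably speed up particular algorithms [5], [6]. These results compare an algorithm with its own variants, and do not identify the best use of a given budget.

Scaman et al. [7] proved lower bounds of order $\sqrt\kappa\ln(1/\varepsilon)$ on computations and $\sqrt{\kappa\chi}\ln(1/\varepsilon)$ on communications. Their message-passing model is broader than ours. They matched both orders by a dual method with about $\sqrt\chi$ Chebyshev gossip steps per iteration. Kovalev, Salim and Richtárik [8] did the same with primal gradients, and [9] extended this to affine constraints. These bounds treat the two resources separately and leave constant factors in the exponent undetermined. They cannot show whether one resource must be traded for the other.

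Without constraints the exact rate is known. The triple momentum method [10] has rate $1-\kappa^{-1/2}$, and Drori and Taylor [11] proved that this is optimal. In the distributed case, [12] designs an algorithm for time-varying graphs by optimizing a rate certificate, [13] matches the rate of centralized gradient descent by repeated gossip, and [14] finds exact rates of gradient tracking methods. Algorithms are synthesized in the frequency domain in [15] and [16]. The latter is closest to our question, since it treats equality constraints and makes the number of matrix products per iteration a design parameter. To our knowledge, the optimal rate for problem (1) as a function of both budgets has not been determined.

Our convergence proof is a passivity argument with Zames–Falb multipliers [17], in the manner of [18]. Our lower bound builds on Nesterov's tridiagonal example [19] and the resisting oracle of [20], which was applied to constrained problems in [21].

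### B. Contributions

Define
$$\nu=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \sigma=\frac{\sqrt\chi-1}{\sqrt\chi+1},\qquad \rho_T=\frac{\nu+\sigma^T}{1+\nu\sigma^T},\qquad \rho_g=1-\frac1{\sqrt\kappa}. \tag{2}$$
We prove that every deterministic method for problem (1) can be forced to have error at least a constant times $\prod_k\rho_{T_k}$, where $T_k$ counts the products with $W$ between its $k$th computation and the next. This holds on quadratics, even if each computation is an exact minimization. For gossip methods, the hard instance can be taken to be a consensus problem.

We also develop a primal-dual algorithm that matches this bound for the best ordering of the operations. The minimax error is thereby determined, up to a polynomial factor, for every pair $(N,M)$ in two settings: quadratic objectives, and general objectives with $\kappa\ge4$ and exact local minimization. With gradients only and $\kappa\ge4$, the bound $\rho_g^N$ of [11] is the only further obstruction, except possibly when $M/N$ lies strictly between one particular pair of consecutive integers.

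Section II describes the model and the algorithm. Section III proves the upper and lower bounds and derives the best $T$. Section IV gives a numerical illustration, and Section V concludes.

**Notations:** A prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm. Superscripts on vectors are iteration indices. From here on, a tilde denotes deviation from the fixed point, as in $\tilde x^k=x^k-x^*$. We put $\theta=1-1/\kappa$, $\omega=\operatorname{artanh}\chi^{-1/2}$, and
$$\varphi(\tau)=2\operatorname{artanh}\big(\kappa^{-1/2}\tanh(\omega\tau)\big),\qquad \tau\ge0 .$$
Then $\sigma=e^{-2\omega}$ and $\rho_T=e^{-\varphi(T)}$. In particular, $\rho_0=1$ and $\rho_1=\frac{\sqrt{\kappa\chi}-1}{\sqrt{\kappa\chi}+1}$.

## II. Algorithm Development

We fix $0<m<L$ and $\chi>1$, and work under the following assumptions.

**Assumption 1.** The function $f$ is $m$-strongly convex and has an $L$-Lipschitz gradient.

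**Assumption 2.** The matrix $W$ is symmetric, with eigenvalues in $\{0\}\cup[1/\chi,1]$.

Problem (1) then has a unique solution $x^*$, characterized by
$$Wx^*=0,\qquad \nabla f(x^*)\in\operatorname{range}W. \tag{3}$$

A *method* is given $m$, $L$, $\chi$ and the dimension, and learns about $(f,W)$ through two operations. In a *communication* it chooses $v$ and receives $Wv$. In a *computation* it chooses $v$ and receives $\nabla f(v)$. Each operation, each query and the final output are arbitrary deterministic functions of the earlier answers. We consider three settings.

- **Q:** $f$ is quadratic.
- **G:** $f$ is any function satisfying Assumption 1.
- **P:** as in G, but a computation may instead return $\arg\min_x\{f(x)+\frac\alpha2\|x\|^2-v'x\}$ for chosen $v$ and $\alpha\ge0$. In a consensus problem this is an exact local minimization.

For each setting, $\mathcal E(N,M)$ denotes the infimum, over methods with at most $N$ computations and $M$ communications, of the worst-case distance from the output to $x^*$. The worst case is over instances of any dimension with $\|\nabla f(0)\|\le1$.

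On a consensus problem an arbitrary method could average the copies $x_i$ for free, so a restriction is needed there. A *gossip method* is a method whose queries and output are linear combinations of earlier answers. Its coefficients and choices of operation may depend only on $m,L,\chi$ and the inner products of those answers. Started at zero, EXTRA, DIGing, the gossip algorithms of [7] and [8], and FlexPD with an augmentation matrix proportional to $A'A$ are all of this type.

Our algorithm spends $T\ge1$ communications per iteration on the Chebyshev polynomial used in [7]. Let $C_T$ be the Chebyshev polynomial of the first kind, let $c_T=C_T\big(\frac{\chi+1}{\chi-1}\big)=\cosh(2T\omega)$, and define
$$W_T=\frac{1}{c_T+1}\Big[c_TI-C_T\Big(\frac{(\chi+1)I-2\chi W}{\chi-1}\Big)\Big].$$
The three-term recurrence applies $W_T$ with $T$ products. Since $|C_T|\le1$ on $[-1,1]$, the matrix $W_T$ has the same null space as $W$, and its nonzero eigenvalues lie in $[\tanh^2(T\omega),1]$.

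Choose a target rate $\rho\in[\rho_T,1)$, and set
$$t=\frac{1-\rho}{1+\rho},\qquad s=\frac1{\kappa t}.$$
The condition $\rho\ge\rho_T$ is equivalent to $\kappa t^2\le\tanh^2(T\omega)$. Hence
$$\text{the eigenvalues of }W_T\text{ lie in }\{0\}\cup[\kappa t^2,1]. \tag{4}$$
We select three weights by one of the following rules.

| Rule | Requirement | $\gamma$ | $a$ | $b$ |
|---|---|---|---|---|
| Q | $f$ quadratic | $1$ | $\frac{1-s}{1+s}$ | $-a$ |
| G | $\rho_g\le\rho\le\sqrt\kappa-1$ | $1$ | $\max\{0,1-s\}$ | $\max\{0,1-1/s\}$ |
| P | $\rho<\rho_g$ | $s$ | $0$ | $0$ |

Finally, write $p(x)=\nabla f(x)-mx$ and $q(x)=Lx-\nabla f(x)$.

---

**Algorithm 1**

*Initialization:* choose $z^0=(p^{-1},q^{-1},\xi^0,\lambda^0,\lambda^{-1})$ with $\lambda^0,\lambda^{-1}\in\operatorname{range}W$, for example $z^0=0$.

*For* $k=0,1,\dots$:

1. Find $x^k$ such that $p(x^k)+\gamma q(x^k)=bp^{k-1}+aq^{k-1}+\xi^k-\theta\lambda^k$.
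2. Set $p^k=p(x^k)$, $q^k=q(x^k)$ and $u^k=p^k-bp^{k-1}$.
3. Set $\xi^{k+1}=\rho\,\xi^k-2\rho\,(u^k+\theta\lambda^k)$.
4. Set $\lambda^{k+1}=\lambda^k+\rho^2(\lambda^k-\lambda^{k-1})-(1+\rho)^2\,W_T(u^k+\lambda^k)$.

---

Under rules Q and G, Step 1 is explicit, because $p(x)+q(x)=(L-m)x$. Step 2 then uses one gradient. Under rule P, the left side of Step 1 is $(1-\gamma)\nabla f(x^k)+(\gamma L-m)x^k$, with $1/\kappa<\gamma<1$ (see the proof of Lemma III.1). The step is then one exact minimization, and $\nabla f(x^k)$ is read off from the equation. Only Step 4 couples the agents. Algorithm 1 is thus a gossip method with one computation and $T$ communications per iteration.

**Remark 1.** Step 4 is a heavy-ball update of the dual variable. If $W=0$ and $\rho=\rho_g$, the sequence $x^k$ under rule G obeys the recursion of the query points of the triple momentum method [10].

## III. Convergence Analysis

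Section III-A proves that Algorithm 1 has rate $\rho$. Sections III-B and III-C give the lower bound, and Section III-D combines the two.

### A. Convergence Analysis of Algorithm 1

Put $y^k=\gamma q^k-aq^{k-1}$, so that Step 1 reads
$$y^k=\xi^k-(u^k+\theta\lambda^k). \tag{5}$$
Lemma III.1 identifies the fixed point. Lemmas III.2 and III.3 bound a weighted sum of the products $(\tilde u^k)'\tilde y^k$ from opposite sides, the first using only $f$ and the second only $W_T$. Theorem III.4 compares these bounds.

**Lemma III.1.** *Under each rule, $\gamma-a=s(1-b)$, $t\le\gamma\le1$, $|a|\le\gamma\rho$ and $|b|\le\rho$. Under rule G, also $a,b\in[0,\rho^2]$ and $ab=0$. Algorithm 1 has a fixed point given by $x^*$, $p^*=p(x^*)$, $q^*=q(x^*)$ and*
$$u^*=(1-b)p^*,\quad y^*=(\gamma-a)q^*,\quad \lambda^*=-(1-b)\nabla f(x^*),\quad \xi^*=u^*+y^*+\theta\lambda^*. \tag{6}$$

*Proof.* The identity $\gamma-a=s(1-b)$ follows from the table. Since $\kappa t^2<1<\kappa$, we have $t<s<1/t$. Under rule Q this gives $|a|\le\frac{1-t}{1+t}=\rho$. Next,
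$$\frac{s}{1-\rho^2}=\frac1{\kappa(1-\rho)^2},\qquad s(1-\rho^2)=\frac{(1+\rho)^2}{\kappa}.$$
The requirement of rule G is therefore equivalent to $1-\rho^2\le s\le(1-\rho^2)^{-1}$, which gives $a,b\le\rho^2$. Under rule P we get $s<1-\rho^2$, while $s>1/\kappa$ always holds.

The last equation of (6) is (5). The vector $u^*+\lambda^*=-(1-b)mx^*$ lies in the null space of $W_T$, so Step 4 is stationary. Moreover,
$$u^*+\theta\lambda^*=-(1-b)q^*/\kappa=-ty^*,$$
so $\xi^*=(1-t)y^*$. Step 3 maps this to $\rho(1+t)y^*=\xi^*$. ∎

**Lemma III.2.** *Under each rule there is a function $V$ with $0\le V(x)\le\tilde p(x)'\tilde q(x)$ such that*
$$(\tilde u^k)'\tilde y^k\ \ge\ V(x^k)-\rho^2V(x^{k-1}),\qquad k\ge1 .$$

*Proof.* The function
$$F(x)=f(x)-f(x^*)-\nabla f(x^*)'\tilde x-\tfrac m2\|\tilde x\|^2$$
is convex, and its gradient $\tilde p$ is $(L-m)$-Lipschitz. By [19, Theorem 2.1.5], for all $x$ and $v$,
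$$F(v)\ge F(x)+\tilde p(x)'(v-x)+\frac{\|\tilde p(v)-\tilde p(x)\|^2}{2(L-m)}.$$
Define $\Psi=(L-m)F-\frac12\|\tilde p\|^2$ and $\Phi=\tilde p'\tilde q-\Psi$. Using $\tilde p+\tilde q=(L-m)\tilde x$, we rewrite the inequality as
$$\tilde p(x)'\tilde q(v)\le\Phi(x)+\Psi(v). \tag{7}$$
Taking $x=x^*$ or $v=x^*$ shows that $\Psi,\Phi\ge0$. Write $\Psi_k$ and $\Phi_k$ for their values at $x^k$.

Under rule G with $b=0$, inequality (7) gives
$$(\tilde u^k)'\tilde y^k\ge\Psi_k+\Phi_k-a(\Phi_k+\Psi_{k-1})\ge\Psi_k-\rho^2\Psi_{k-1},$$
and we take $V=\Psi$. Under rule G with $a=0$, it gives
$$(\tilde u^k)'\tilde y^k\ge\Psi_k+\Phi_k-b(\Phi_{k-1}+\Psi_k)\ge\Phi_k-\rho^2\Phi_{k-1},$$
and we take $V=\Phi$. Under rule P the product equals $\gamma(\Psi_k+\Phi_k)\ge0$, and we take $V=0$.

Under rule Q, let $H$ be the Hessian of $f$. The form $\tilde p(x)'\tilde q(v)=\tilde x'(H-mI)(LI-H)\tilde v$ is symmetric. With $V=\tilde p'\tilde q$, the cross terms cancel and
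$$(\tilde p^k+a\tilde p^{k-1})'(\tilde q^k-a\tilde q^{k-1})=V(x^k)-a^2V(x^{k-1}).$$
The claim follows from $|a|\le\rho$. ∎

Steps 3 and 4, together with (5), form a linear system with input $\tilde u^k$, state $(\tilde\xi^k,\tilde\lambda^k,\tilde\lambda^{k-1})$ and output $\tilde y^k$. We split the output as
$$\tilde y^k=d^k-(Y\tilde u)^k, \tag{8}$$
where $d^k$ is the response to the initial state with zero input, and $-Y\tilde u$ is the response to the input from the zero state.

**Lemma III.3.** *Let $S_k=\sum_{j=0}^k\rho^{-2j}(\tilde u^j)'(Y\tilde u)^j$ and $S_{-1}=0$. Then*
$$\theta\rho^{-2k}\|\tilde u^k\|^2\le2(S_k+S_{k-1}),\qquad \|(Y\tilde u)^k\|\le2\sum_{j=0}^k\rho^{k-j}\|\tilde u^j\|.$$

*Proof.* Work in an orthonormal eigenbasis of $W_T$, and consider one coordinate, with eigenvalue $w\neq0$. Represent sequences by formal power series in the delay $\zeta$. By (4), we have $(1-\rho)^2\le(1+\rho)^2w\le(1+\rho)^2$. Hence there is a real $\vartheta$ with
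$$2\rho\cos\vartheta=1+\rho^2-(1+\rho)^2w.$$
Let $\Delta=1-2\rho\zeta\cos\vartheta+\rho^2\zeta^2$. From the zero state, Step 4 gives $\Delta\tilde\lambda=-(1+\rho)^2w\zeta\tilde u$. Step 3 and (5) then give
$$Y=\frac{1+\rho\zeta}{1-\rho\zeta}\cdot\frac{\Delta-\theta(1+\rho)^2w\zeta}{\Delta}.$$
Set $\mu=\theta w/(w-t^2)$. Since $w\ge\kappa t^2$, we have $\theta\le\mu\le1$. The identity $\Delta-(1-\rho\zeta)^2=(1+\rho)^2(w-t^2)\zeta$ shows that the last numerator equals $(1-\mu)\Delta+\mu(1-\rho\zeta)^2$. Therefore
$$Y=(1-\mu)\frac{1+\rho\zeta}{1-\rho\zeta}+\mu\frac{1-\rho^2\zeta^2}{\Delta}
=1+2\sum_{j\ge1}\big(1-\mu+\mu\cos j\vartheta\big)\rho^j\zeta^j. \tag{9}$$
For $w=0$ we have $Y=\frac{1+\rho\zeta}{1-\rho\zeta}$, which is the series in (9) with $\mu=1$ and $\vartheta=0$. All coefficients of $\zeta^j$ are bounded in absolute value by $2\rho^j$, which proves the second claim.

Let $v_j$ be the chosen coordinate of $\rho^{-j}\tilde u^j$, and let $Z_k=\sum_{j\le k}v_je^{\mathrm ij\vartheta}$. By (9), this coordinate contributes to $S_k$ the amount
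$$\sum_{j,l\le k}\big(1-\mu+\mu\cos(j-l)\vartheta\big)v_jv_l=(1-\mu)\Big(\sum_{j\le k}v_j\Big)^2+\mu|Z_k|^2\ \ge\ \theta|Z_k|^2 .$$
Also $v_k^2=|Z_k-Z_{k-1}|^2\le2|Z_k|^2+2|Z_{k-1}|^2$. Summing over coordinates proves the first claim. ∎

**Theorem III.4.** *Let $T\ge1$ and $\rho\in[\rho_T,1)$, and use a rule whose requirement holds. Then the state $z^k=(p^{k-1},q^{k-1},\xi^k,\lambda^k,\lambda^{k-1})$ of Algorithm 1 satisfies*
$$\|z^k-z^*\|\le C(k+1)^6\rho^k\|z^0-z^*\|.$$
*The constant $C$ depends only on $m$, $L$ and $\rho$, and is bounded for $\rho$ in a compact subset of $(0,1)$. The same bound, with another such constant, holds for $\|x^k-x^*\|$.*

*Proof.* Let $R=\|z^0-z^*\|$, and let $C$ denote constants of the stated kind.

On a coordinate with $w\ne0$, the linear system has a $3\times3$ state matrix with bounded entries and eigenvalues $\rho$ and $\rho e^{\pm\mathrm i\vartheta}$. By Schur triangularization, its $k$th power has norm at most $C(k+1)^2\rho^k$. On a coordinate with $w=0$, the variable $\tilde\lambda$ vanishes, because $\lambda^0,\lambda^{-1},\lambda^*\in\operatorname{range}W$, and the state matrix reduces to the scalar $\rho$. Thus
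$$\|d^k\|\le C(k+1)^2\rho^kR.$$

The map $p+\gamma q$ is strongly monotone with modulus $\gamma(L-m)$, so Step 1 gives $\|\tilde x^0\|\le CR$. Summing Lemma III.2 with weights $\rho^{-2j}$ yields
$$\sum_{j=0}^k\rho^{-2j}(\tilde u^j)'\tilde y^j\ \ge\ (\tilde u^0)'\tilde y^0-V(x^0)\ \ge\ -CR^2 .$$
Let $U_k=\max_{j\le k}\rho^{-j}\|\tilde u^j\|$. Substituting (8), we obtain
$$S_j\le CR^2+C(k+1)^3RU_k\qquad\text{for all }j\le k.$$
By Lemma III.3, $U_k^2$ obeys a bound of the same form. Hence $U_k\le C(k+1)^3R$.

Convolving this input bound with the powers of the state matrix bounds $\|\tilde\xi^k\|$ and $\|\tilde\lambda^k\|$ by $C(k+1)^6\rho^kR$. By (8) and Lemma III.3, $\|\tilde y^k\|\le C(k+1)^4\rho^kR$. Finally,
$$\tilde p^k=\tilde u^k+b\tilde p^{k-1},\qquad \gamma\tilde q^k=\tilde y^k+a\tilde q^{k-1},$$
with $|b|\le\rho$ and $|a|\le\gamma\rho$. Both $\|\tilde p^k\|$ and $\|\tilde q^k\|$ are therefore at most $C(k+1)^5\rho^kR$. The last assertion follows from $\tilde x^k=(\tilde p^k+\tilde q^k)/(L-m)$. ∎

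### B. Lower Bound for Deterministic Methods

We build a chain in which each communication uncovers one new cell. The Hessian may mix all the cells uncovered between two computations without revealing any further cell. We use this freedom to slow the decay of the solution along the chain. Lemma III.5 computes the solution, and Theorem III.6 assembles the chain in response to a given method.

Let $T_1,\dots,T_K$ be positive integers with sum $M$, where $K=0$ is allowed. A vector $x\in\mathbb R^{2M+2}$ consists of two scalar cells $x_0,x_{M+1}$ and the inner cells $(x_j^+,x_j^-)$, $1\le j\le M$. Put $h=\sqrt{mL}$ and $c=\sqrt{1-\sigma^2}$. Define the linear forms
$$\ell_j=x_j^+-\sigma x_j^-,\quad r_j=x_j^--\sigma x_j^+\quad(1\le j\le M),\qquad r_0=cx_0,\quad \ell_{M+1}=cx_{M+1},$$
and set
$$(Ax)_j=r_j+\ell_{j+1}\quad(0\le j\le M),\qquad W=\frac{A'A}{2(1+\sigma)^2}.$$
The matrix $W$ couples only equal or adjacent cells.

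Group the inner cells into consecutive blocks of lengths $T_1,\dots,T_K$. For a block with cells $j+1,\dots,j+T$, define two vectors. The vector $e^+$ has entries $x^+_{j+i}=\sigma^{i-1}$, and $e^-$ has entries $x^-_{j+i}=\sigma^{T-i}$, for $1\le i\le T$. All their other entries are zero.

Let $H$ be block diagonal and equal to $h$ on the two scalar cells. On each block, let it have eigenvalue $L$ on $e^++e^-$ and eigenvalue $m$ on the orthogonal complement.

**Lemma III.5.** *The function $f(x)=\frac12x'Hx+x_0$ and the matrix $W$ satisfy Assumptions 1 and 2. Moreover, $\|\nabla f(0)\|=1$ and*
$$x^*_{M+1}=\frac1{2h}\prod_{k=1}^K\rho_{T_k}.$$

*Proof.* The claims about $f$ are immediate. The matrix $AA'$ is tridiagonal, and each row receives contributions from two cells. An inner cell adds $1+\sigma^2$ to the diagonal and one off-diagonal entry $-2\sigma$. A scalar cell adds only $1-\sigma^2$ to the diagonal. By Gershgorin's theorem, the eigenvalues of $AA'$ lie in $[2(1-\sigma)^2,2(1+\sigma)^2]$. Since $(1-\sigma)^2/(1+\sigma)^2=1/\chi$, Assumption 2 holds.

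Let $D_k=\prod_{i\le k}\rho_{T_i}$ and $D_0=1$. Define $x$ by $x_0=-1/(2h)$, $x_{M+1}=D_K/(2h)$ and, on block $k$ with $T=T_k$,
$$x=\frac{cD_{k-1}}{2h(1+\nu\sigma^T)}\,(e^+-\nu e^-).$$
We check (3). Inside a block,
$$(Ax)_j=(x^+_{j+1}-\sigma x_j^+)+(x_j^--\sigma x^-_{j+1})=0.$$
The first cell of block $k$ has $\ell=cD_{k-1}/(2h)$. By (2), its last cell has $r=-cD_k/(2h)$. So the constraints between blocks and at both ends also hold, and $Ax=0$.

The vectors $e^+$ and $e^-$ have equal norms, so $e^+-e^-$ has eigenvalue $m$. From $L(1-\nu)=h(1+\nu)$ and $m(1+\nu)=h(1-\nu)$ we obtain
$$H(e^+-\nu e^-)=h(e^++\nu e^-).$$
For block $k$, with cells $j+1,\dots,j+T$, define
$$\lambda_{j+i}=\frac{D_{k-1}}{2c}\cdot\frac{\sigma^i+\nu\sigma^{T-i}}{1+\nu\sigma^T},\qquad 0\le i\le T.$$
The end values are $D_{k-1}/(2c)$ and $D_k/(2c)$, so adjacent blocks agree. If $K=0$, put $\lambda_0=1/(2c)$. In cell $j+i$, the vector $A'\lambda$ equals
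$$\big(\lambda_{j+i-1}-\sigma\lambda_{j+i},\ \lambda_{j+i}-\sigma\lambda_{j+i-1}\big)=\frac{cD_{k-1}}{2(1+\nu\sigma^T)}\big(\sigma^{i-1},\ \nu\sigma^{T-i}\big),$$
which is the corresponding cell of $Hx$. In the scalar cells,
$$c\lambda_0=\tfrac12=hx_0+1,\qquad c\lambda_M=\tfrac12D_K=hx_{M+1}.$$
Thus $\nabla f(x)=A'\lambda\in\operatorname{range}W$, and $x=x^*$. ∎

**Theorem III.6.** *Consider any method with at most $N$ computations and $M$ communications, with exact minimizations allowed. There is a quadratic instance of dimension $N+3M+3$, with $\|\nabla f(0)\|=1$, on which its output $\hat x$ satisfies*
$$\|\hat x-x^*\|\ \ge\ \frac1{2\sqrt{mL}}\prod_k\rho_{T_k}.$$
*Here $T_k\ge0$ is the number of communications made on this instance after the $k$th computation and before the next computation or the output.*

*Proof.* The instance will be
$$\hat W=UWU',\qquad \hat H=UHU'+h(I-UU'),\qquad \hat f(x)=\tfrac12x'\hat Hx+(U'x)_0 .$$
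Here $(H,W)$ is built as above from the nonzero $T_k$, and $U$ has orthonormal columns. We choose the columns during the run. Each new column is orthogonal to all earlier columns and all queries made so far, including the current one. There are at most $2M+2$ columns, $N+M$ queries and one output, so the dimension suffices.

Communications before the first computation are answered by zero. This is consistent, since all columns will be orthogonal to those queries. At the first computation we choose the column of cell $0$.

At the $j$th communication after that point, with query $v$, we choose the two columns of cell $j$. Then $U'v$ is supported on cells $0,\dots,j-1$, whatever is chosen later. Hence $WU'v$ is supported on cells $0,\dots,j$ and does not depend on the final length of the chain. The answer $\hat Wv$ is therefore already determined.

At a computation that follows $j$ such communications, we close the current block at cell $j$ if it is nonempty. This fixes $\hat H$ on the span $\mathcal U_j$ of the columns chosen so far, and $\mathcal U_j$ is invariant under $\hat H$. The component of the query orthogonal to $\mathcal U_j$ will be orthogonal to every column, so $\hat H$ multiplies it by $h$. Also $\nabla\hat f(0)\in\mathcal U_j$. Thus both possible answers,
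$$\hat Hv+\nabla\hat f(0)\qquad\text{and}\qquad(\hat H+\alpha I)^{-1}\big(v-\nabla\hat f(0)\big),$$
are determined.

When the method outputs $\hat x$, we close the last block and choose the column of the final scalar cell to be orthogonal to $\hat x$ as well. All answers agree with the completed instance, which satisfies both assumptions. By (3), its solution is $U$ times the solution in Lemma III.5. The component of the error along the last column gives the bound. ∎

### C. Lower Bound for Consensus Problems

For gossip methods, the separable structure of a consensus problem gives no advantage.

**Lemma III.7.** *For every instance $(f,W)$ there is a consensus instance $(\bar f,\mathcal L\otimes I)$, satisfying the same assumptions, on which every gossip method performs the same operations and has the same error. Here $\mathcal L$ is the Laplacian of a connected graph with nonnegative weights, $\|\nabla\bar f(0)\|=\|\nabla f(0)\|$, and $\bar f$ is quadratic if $f$ is.*

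*Proof.* Write $W=\sum_{l=1}^rw_lP_l$ with $w_l\in[1/\chi,1]$ and orthogonal spectral projectors $P_l$. If $W=0$, take $r=1$, $w_1=1$ and $P_1=0$. Let $P_0$ project onto the null space of $W$. Index $n=2^r$ agents by $i\in\{\pm1\}^r$, and define
$$\Gamma_{ij}=\prod_{l=1}^r\frac{1+(1-w_l)i_lj_l}{2},\qquad O_i=P_0+\sum_{l=1}^ri_lP_l,\qquad f_i(x)=\frac1nf(\sqrt n\,O_ix).$$
The matrix $\Gamma$ is symmetric and doubly stochastic. For each $S\subseteq\{1,\dots,r\}$ it has the eigenvector $i\mapsto\prod_{l\in S}i_l$, with eigenvalue $\prod_{l\in S}(1-w_l)$. So $\mathcal L=I-\Gamma$ is the Laplacian of a connected graph, and its nonzero eigenvalues lie in $[1/\chi,1]$. Each $O_i$ is symmetric and orthogonal, so each $f_i$ satisfies Assumption 1.

Let $\bar f(x)=\sum_if_i(x_i)$, and let $J$ be the isometry $Jx=n^{-1/2}(O_ix)_i$. Since $\sum_j\mathcal L_{ij}O_j=\sum_lw_li_lP_l=O_iW$, we have
$$(\mathcal L\otimes I)J=JW,\qquad \nabla\bar f(Jx)=J\nabla f(x).$$
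The second identity also shows that $J$ commutes with exact minimization. By (3), the consensus solution is $Jx^*$. By induction, every query, answer and output of a gossip method on the new instance is $J$ times its counterpart on the old one. ∎

### D. The Optimal Trade-off

We need one published lower bound.

**Theorem (Drori and Taylor [11]).** *Let $R>0$. For unconstrained minimization in sufficiently large dimension, every deterministic method with $N$ gradient evaluations has worst-case distance to the minimizer at least $\rho_g^NR$, over functions satisfying Assumption 1 and $\|x^*\|\le R$.*

For budgets $N\ge1$ and $M\ge0$, write $M=TN+r$ with integers $T\ge0$ and $0\le r<N$. Define
$$\Pi=\rho_T^{\,N-r}\rho_{T+1}^{\,r},\qquad \hat\Pi=\max\{\rho_T,\rho_g\}^{N-r}\max\{\rho_{T+1},\rho_g\}^{r}.$$

**Theorem III.8.** *There is a constant $C$, depending only on $m$, $L$ and $\chi$, such that the following hold with $\Lambda=C(1+\min\{N,M\})^{12}$.*

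*(a) In setting Q, and in setting P when $\kappa\ge4$,*
$$\frac{\Pi}{2L}\le\mathcal E(N,M)\le\Lambda\,\Pi .$$

*(b) In setting G, when $\kappa\ge4$,*
$$\frac{\max\{\Pi,\rho_g^N\}}{2L}\le\mathcal E(N,M)\le\Lambda\,\hat\Pi .$$
*Moreover, $\hat\Pi=\max\{\Pi,\rho_g^N\}$ unless $r>0$ and $\rho_{T+1}<\rho_g<\rho_T$.*

*The same bounds hold for the minimax error of gossip methods on consensus problems.*

*Proof.* We have
$$\varphi'(\tau)=\frac{2\omega\kappa^{-1/2}}{1+\theta\sinh^2(\omega\tau)}, \tag{10}$$
so $\varphi$ is increasing and strictly concave. Its piecewise linear interpolation $\bar\varphi$ at the integers is increasing and concave, and $\Pi=e^{-N\bar\varphi(M/N)}$. Theorem III.6 involves at most $N$ numbers $T_k$, with sum at most $M$. Padding with zeros and applying Jensen's inequality gives
$$\sum_k\varphi(T_k)\le N\bar\varphi(M/N).$$
Hence $\mathcal E\ge\Pi/(2L)$ in every setting. In setting G we also apply the theorem of Drori and Taylor, with $W=0$ and $R=1/L$, which ensures $\|\nabla f(0)\|\le1$. Lemma III.7 transfers both lower bounds to consensus problems.

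For the upper bounds, start from $z^0=0$. By (3), $\nabla f(x^*)'x^*=0$, so strong convexity gives $\|x^*\|\le\|\nabla f(0)\|/m\le1/m$. Hence $\|z^*\|\le C$.

Run Algorithm 1 for $r$ iterations with $T+1$ communications each. Then, if $T\ge1$, run it for $N-r$ iterations with $T$ communications each. In a phase with $j$ communications per iteration, choose the parameters as follows.

- In setting Q, use $\rho=\rho_j$ and rule Q.
- In setting G, use $\rho=\max\{\rho_j,\rho_g\}$ and rule G.
- In setting P, use $\rho=\rho_j$, with rule G if $\rho_j\ge\rho_g$ and rule P otherwise.

For $\kappa\ge4$ the requirement $\rho\le\sqrt\kappa-1$ is automatic. All these rates lie in the compact interval $[\nu,\max\{\rho_1,\rho_g\}]\subset(0,1)$.

When the weights change to $(\hat\gamma,\hat a,\hat b)$, keep $p$ and $q$, multiply both dual vectors by $(1-\hat b)/(1-b)$, and then set
$$\xi=(1-\hat b)p+(\hat\gamma-\hat a)q+\theta\lambda.$$
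By (6), this bounded linear map sends the old fixed point to the new one. It also keeps the dual vectors in $\operatorname{range}W$. Output $(p+q)/(L-m)$ at the end. Applying Theorem III.4 to each phase gives the upper bounds, and the whole procedure is a gossip method.

The last claim in (b) follows by considering the cases $r=0$, $\rho_{T+1}\ge\rho_g$ and $\rho_T\le\rho_g$. ∎

Taking $M=TN$ and $N\to\infty$ gives the rates stated in the abstract. For $\kappa\ge4$ and integer $T\ge1$, exact minimization thus gives a better rate than a single gradient precisely when $\rho_T<\rho_g$, that is, when communication is plentiful.

The following corollaries apply both to arbitrary methods on problem (1) and to gossip methods on consensus problems.

**Corollary III.9.** *Let $\kappa,\chi\ge4$ and $\varepsilon\to0$. In each setting, the least number of communications that guarantees error $\varepsilon$, with unlimited computation, is $(1+o(1))\ln(1/\varepsilon)/\varphi(1)$. Algorithm 1 attains it with one gradient per communication. Any method that attains it needs $N\ge(1-o(1))M$, and therefore does not use an asymptotically minimal number of computations.*

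*Proof.* Concavity gives $\Pi\ge\rho_1^M$. Since $1-\rho_1=2/(\sqrt{\kappa\chi}+1)<\kappa^{-1/2}$, rule G applies with $T=1$ and $\rho=\rho_1$. This proves the first two claims.

Next, $\bar\varphi$ lies below the line through its values at $1$ and $2$. So error $\varepsilon$ requires
$$\ln(1/\varepsilon)-O(1)\le N\bar\varphi(M/N)\le M\varphi(1)-\big(2\varphi(1)-\varphi(2)\big)(M-N).$$
As $2\varphi(1)>\varphi(2)$, an asymptotically optimal $M$ forces $M-N\le o(M)$. On the other hand, $\rho_T\to\nu<\rho_g<\rho_1$. Algorithm 1 with large $T$ therefore needs only $(1+o(1))\ln(1/\varepsilon)/\ln(1/\rho_g)$ gradients, which is smaller by a constant factor. ∎

For ill-conditioned problems the trade-off reduces to a single curve. Let
$$g(\alpha)=\alpha\ln\frac{2\alpha+1}{2\alpha-1}\quad\text{for }\alpha>\tfrac12,\qquad g(\alpha)=\infty\quad\text{otherwise}.$$

**Corollary III.10.** *Fix $\alpha,\beta>0$, and let*
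$$N=\big\lceil\alpha\sqrt\kappa\ln(1/\varepsilon)\big\rceil,\qquad M=\big\lceil\tfrac\beta2\sqrt{\kappa\chi}\ln(1/\varepsilon)\big\rceil .$$
*Take $\kappa$ and $\chi$ sufficiently large, and then $\varepsilon$ sufficiently small. In settings Q and P, error $\varepsilon$ can be guaranteed if $\beta>g(\alpha)$ and cannot if $\beta<g(\alpha)$. In setting G, it can be guaranteed if $\alpha>1$ and $\beta>g(\alpha)$, and cannot if $\alpha<1$ or $\beta<g(\alpha)$.*

*Proof.* As $\varepsilon\to0$, the ratio $M/N$ tends to $\tau=\beta\sqrt\chi/(2\alpha)$. As $\kappa,\chi\to\infty$,
$$\sqrt\kappa\,\varphi(\tau)\to2\tanh\frac\beta{2\alpha},\qquad \sqrt\kappa\ln(1/\rho_g)\to1.$$
Rounding the argument of $\varphi$ to an adjacent integer changes its value by at most $\varphi(1)=o(\kappa^{-1/2})$. Hence both bounds of Theorem III.8 have the form $\varepsilon^{E+o(1)}$. In settings Q and P, $E=2\alpha\tanh\frac\beta{2\alpha}$. In setting G, $E$ is the minimum of this and $\alpha$. Comparing $E$ with $1$ gives the claim. ∎

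In this limit, a gradient-optimal method in setting G needs $g(1)=\ln3$ times the minimal communication. Since $g(\alpha)=1+\frac1{12\alpha^2}+O(\alpha^{-4})$, coming within a factor $1+\delta$ of the minimal communication requires about $(12\delta)^{-1/2}$ times the minimal number of gradients when $\delta$ is small.

**Corollary III.11.** *Let $\kappa\ge4$, let a communication cost $1$, and let a computation cost $\eta>0$. Let $T^*$ minimize $(\eta+T)/\varphi(T)$ over integers $T\ge1$. In settings Q and P, the least total cost of guaranteeing error $\varepsilon$ is*
$$(1+o(1))\,\frac{\eta+T^*}{\varphi(T^*)}\,\ln\frac1\varepsilon\qquad\text{as }\varepsilon\to0,$$
*and Algorithm 1 with $T=T^*$ attains it. For fixed $\kappa$ and $\eta$, the same holds in setting G once $\chi$ is large enough, and*
$$T^*\sim\Big(\frac{3\eta\chi}{2(1-1/\kappa)}\Big)^{1/3}\qquad\text{as }\chi\to\infty .$$

*Proof.* The inequality $\varphi(T)\le\frac{\varphi(T^*)}{\eta+T^*}(\eta+T)$ holds at all integers $T\ge0$, and hence holds for $\bar\varphi$. Thus
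$$N\bar\varphi(M/N)\le\frac{\varphi(T^*)}{\eta+T^*}(\eta N+M),$$
which gives the lower bound on the cost. Theorem III.4 attains it in settings Q and P, and in setting G whenever $\rho_{T^*}\ge\rho_g$.

The derivative of $(\eta+\tau)/\varphi(\tau)$ has the sign of $\varphi/\varphi'-\tau-\eta$. By (10), the function $\varphi/\varphi'-\tau$ increases from $0$ to $\infty$. So $T^*$ is within distance one of the unique zero $\tau^*$ of this derivative. Also by (10), $\omega(\varphi/\varphi'-\tau)$ depends only on $\kappa$ and $v=\omega\tau$, and equals $\frac23\theta v^3+O(v^5)$. Setting it equal to $\omega\eta$ and using $\omega\sim\chi^{-1/2}$ gives $(\tau^*)^3\sim3\eta\chi/(2\theta)$. Finally, $\omega T^*\to0$, so $\rho_{T^*}\to1>\rho_g$. ∎

**Remark 2.** The consensus lower bounds are worst-case statements over all networks with a given $\chi$. The graph in Lemma III.7 is large and may be dense. A method that knows the graph, routes messages, or lets different agents use different coefficients is outside our model and may be faster.

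## IV. Numerical Illustration

The table evaluates (2) for $\kappa=\chi=100$. Its entries come from the formula, and no simulation is involved. They give the asymptotic number of operations per decimal digit of accuracy in settings Q and P.

| $T$ | 1 | 2 | 4 | 5 | 6 | 10 | 20 |
|---|---|---|---|---|---|---|---|
| $\rho_T$ | 0.980 | 0.961 | 0.927 | 0.911 | 0.898 | 0.858 | 0.824 |
| Computations | 115.1 | 58.1 | 30.2 | 24.8 | 21.4 | 15.1 | 11.9 |
| Communications | 115.1 | 116.3 | 120.8 | 124.1 | 128.2 | 150.6 | 238.0 |

Moving from $T=1$ to $T=5$ divides the computation by more than four and adds about 8% to the communication. The customary choice $T=\sqrt\chi=10$ adds about 31%. In setting G the columns with $T\le5$ are unchanged. For $T\ge6$ the rate stays at $\rho_g=0.9$, or 21.9 gradients per digit, so communication beyond $T=6$ does not improve the rate.

## V. Concluding Remarks

We have determined the optimal linear rate of deterministic gossip methods as a function of the communication budget per computation. The result covers every ratio for quadratics. When $\kappa\ge4$, it also covers every ratio for general objectives with exact local minimization, and every integer ratio with gradients only. One primal-dual algorithm attains all these rates. The trade-off that motivates FlexPD is therefore a property of the problem in this model, although it is invisible in bounds stated up to constant factors.

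For gradients only, our bounds differ on at most one interval between consecutive integer ratios. The nonquadratic case $\kappa<4$ is covered only where the requirements of Theorem III.4 hold. Our lower bound adapts to the order of the operations, and we do not know whether a randomized order can improve on it. The corresponding curve for general message passing also remains open.

## References

[1] F. Mansoori and E. Wei, "FlexPD: A flexible framework of first-order primal-dual algorithms for distributed optimization," arXiv:1912.07526, 2019.

[2] W. Shi, Q. Ling, G. Wu, and W. Yin, "EXTRA: An exact first-order algorithm for decentralized consensus optimization," *SIAM J. Optim.*, 2015.

[3] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, 2017.

[4] A. S. Berahas, R. Bollapragada, N. S. Keskar, and E. Wei, "Balancing communication and computation in distributed optimization," *IEEE Trans. Autom. Control*, 2019.

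[5] K. Mishchenko, G. Malinovsky, S. Stich, and P. Richtárik, "ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!," *ICML*, 2022.

[6] Z. Wang and Y. Wang, "Local updates in distributed optimization: Provable acceleration and topology effects," arXiv:2601.03442, 2026.

[7] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

[8] D. Kovalev, A. Salim, and P. Richtárik, "Optimal and practical algorithms for smooth and strongly convex decentralized optimization," *NeurIPS*, 2020.

[9] A. Salim, L. Condat, D. Kovalev, and P. Richtárik, "An optimal algorithm for strongly convex minimization under affine constraints," *AISTATS*, 2022.

[10] B. Van Scoy, R. A. Freeman, and K. M. Lynch, "The fastest known globally convergent first-order method for minimizing strongly convex functions," *IEEE Control Syst. Lett.*, 2018.

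[11] Y. Drori and A. Taylor, "On the oracle complexity of smooth strongly convex minimization," *J. Complexity*, 2022.

[12] A. Sundararajan, B. Van Scoy, and L. Lessard, "Analysis and design of first-order distributed optimization algorithms over time-varying graphs," *IEEE Trans. Control Netw. Syst.*, 2020.

[13] B. Van Scoy and L. Lessard, "A distributed optimization algorithm over time-varying graphs with efficient gradient evaluations," *IFAC NecSys*, 2019.

[14] Q. Tian, L. Chai, and J. Xu, "Exact worst-case convergence rates of distributed gradient tracking methods," arXiv:2607.23601, 2026.

[15] S. Zhang, W. Wu, Z. Li, J. Chen, and T. T. Georgiou, "Frequency-domain analysis of distributed optimization: Fundamental convergence rate and optimal algorithm synthesis," *IEEE Trans. Autom. Control*, 2024.

[16] I. K. Ozaslan, T. T. Georgiou, and M. R. Jovanović, "Automated algorithm design via Nevanlinna–Pick interpolation," preprint, 2025.

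[17] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, 1968.

[18] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, 2016.

[19] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[20] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[21] Y. Ouyang and Y. Xu, "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems," *Math. Program.*, 2021.
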